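# Worst-Case Bounds on the Achievable Rate of Linear Coding over Gaussian Channels with Almost Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $n$-block Gaussian channel whose feedback noise covariance is at most $\epsilon$ times its forward noise covariance. We ask what fraction of the ideal feedback capacity the best linear (Cover–Pombra) scheme is guaranteed to achieve, over all block lengths, powers and noise covariances, stationary or not. The classical factor-of-two bound guarantees $1/2$, and a lower bound stated by Li and Elia would give $1/(1+\epsilon)$. We prove that, as $\epsilon\to0$, the guaranteed fraction tends to a limit between $2/3$ and $12/17$. In particular, that lower bound is not valid in general. For every $\epsilon>0$, the worst-case gap between the linear and nonlinear $n$-block information rates is exactly half a bit. The exact value of the limiting fraction is left open.

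## I. Introduction

With ideal feedback, a linear scheme achieves the $n$-block capacity of every additive Gaussian noise channel, and feedback adds at most half a bit and at most doubles the capacity [2], [3]. Stationary noise is treated further in [4], [5]. Work on noisy feedback falls mainly into two groups. The first concerns white noise. There, linear schemes carrying one message point achieve no positive rate [6], their best signal-to-noise ratio has been studied in [7], [8], and nonlinear operations can restore robustness [9], [10]. The second concerns colored noise, where feedback raises the rate. Li and Elia [1] introduced the largest linear rate $R^{noisy}_{n,max}(P)$ and stated convex upper and lower bounds on it. Their upper bound was extended to all codes in [11].

On a fixed channel, the linear rate converges to the ideal feedback capacity as the feedback noise vanishes. The two bounds of [1] would say much more, namely that one sufficiently good feedback link serves every channel. This paper asks whether that is so. Let $\rho(\epsilon)$ be the infimum of the ratio of the two rates over all channels with $K_v\le\epsilon K_w$, where $K_w$ and $K_v$ are the forward and feedback noise covariances. We prove that

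$$\frac23\le\lim_{\epsilon\to0}\rho(\epsilon)\le\frac{12}{17}\approx0.706 .$$

The upper bound comes from a nonstationary noise with a single state. The lower bound comes from a low-rank modification that makes an ideal feedback scheme tolerate noise, with estimates independent of the block length. It is a limit statement: the values of $\epsilon$ required by the proof are extremely small.

Section II collects determinant inequalities, and Section III defines the model and the rates. Sections IV and V bound $\rho(\epsilon)$ from above and below. Section VI treats nonlinear encoders and discusses the results, and Section VII concludes.

*Notations:* Rates are in nats, so half a bit is $\frac12\ln2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Symmetric matrices are compared in the semidefinite order, and $K^+$ is the positive part of $K$.

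## II. Technical Preliminaries

**Definition 1.** For an invertible $n\times n$ matrix $A$, a matrix $K\ge0$ and any matrix $G$, let

$$\phi(A,K)=\tfrac12\ln\det(AA^T+K)-\ln|\det A|,\qquad \psi(G)=\tfrac12\ln\det(I+G^TG),$$

$$\mathcal D(A)=\tfrac12\left(\|A\|_F^2-n\right)-\ln|\det A| .$$

The function $\phi$ increases with $K$ and satisfies $\phi(A,GG^T)=\psi(A^{-1}G)$. It is unchanged by $(A,K)\mapsto(\Psi A,\Psi K\Psi^T)$ for invertible $\Psi$. From $\ln x\le x-1$,

$$\mathcal D(A)\ge0,\qquad\psi(G)\le\tfrac12\|G\|_F^2,\qquad\phi(A,K)\le\mathcal D(A)+\tfrac12\operatorname{tr}K.\tag{1}$$

**Lemma 1.** Let $0<s<1$.

(i) If $A$ is lower triangular and $E$ is strictly lower triangular, then
$$(1-s)\,\phi(A+E,K)\le\phi\big(A,\ (1-s)K+\tfrac{1-s}{s}EE^T\big).$$

(ii) If $H^TH\le I+Z^TZ$, then $\psi(HG)\le\psi(Z)+\psi(G)$. In particular, this holds for $H=Z$.

(iii) If $AA^T+K\ge sI$, then $\phi(A,K+GG^T)\le\phi(A,K)+\psi(G/\sqrt s)$.

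*Proof.* (i) Put $A_2=A-\frac{1-s}{s}E$. Then
$$(1-s)\left[(A+E)(A+E)^T+K\right]+sA_2A_2^T=AA^T+(1-s)K+\tfrac{1-s}{s}EE^T .$$
Use the concavity of $\ln\det$ and $\det(A+E)=\det A_2=\det A$.

(ii) With $S=I+Z^TZ\ge I$,
$$\det(I+G^TH^THG)\le\det(I+S^{1/2}GG^TS^{1/2})\le\det S\,\det(I+GG^T).$$

(iii) The increase in $\phi$ equals $\frac12\ln\det(I+G^T(AA^T+K)^{-1}G)$. ∎

## III. Modeling and Achievable Rates

### A. Modeling

The channel output is $Y^n=X^n+W^n$, and before time $i$ the encoder observes $Y^{i-1}+V^{i-1}$. The noises $W^n\sim N(0,K_w)$ and $V^n\sim N(0,K_v)$ are independent, with $K_w,K_v>0$. The power constraint is $\mathbb E\|X^n\|^2\le nP$. As in [1], a linear scheme is
$$X^n=S^n+B(W^n+V^n),$$
where $B$ is strictly lower triangular and $S^n\sim N(0,K_s)$ is independent of the noises.

Write $K_w=LL^T$, with $L$ lower triangular and $L_{ii}>0$. We parametrize the scheme by the strictly lower triangular matrix $F=BL$. If $K_v\le\epsilon K_w$, then $BK_vB^T\le\epsilon FF^T$.

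### B. n-block Rates

A linear scheme has

$$I(S^n;Y^n)=\phi(L+F,\ K_s+BK_vB^T)-\phi(L+F,\ BK_vB^T).\tag{2}$$

The rate $R^{noisy}_{n,max}(P)$ is the maximum of (2), divided by $n$, subject to $\operatorname{tr}K_s+\|F\|_F^2+\operatorname{tr}BK_vB^T\le nP$. Setting $K_v=0$ gives the ideal feedback capacity $C_n^{fb}(P)$, and setting $B=0$ gives the nonfeedback capacity $C_n^{open}(P)$. Let $C_n^{noisy}(P)$ be the supremum of $\frac1nI(M;Y^n)$ over all encoders $X_i=f_i(M,Y^{i-1}+V^{i-1})$ meeting the power constraint, with $M$ independent of the noises.

We abbreviate these four rates to $R$, $C^{fb}$, $C^{open}$ and $C^{noisy}$. The converse and the two bounds of Cover and Pombra [2] give

$$C^{open}\le R\le C^{noisy}\le C^{fb}\le\min\{2C^{open},\ C^{open}+\tfrac12\ln2\}.\tag{3}$$

Lemma 1(i), with $A=L+(1-s)F$ and $E=sF$, gives

$$C_n^{fb}((1-s)P)\ge(1-s)\,C_n^{fb}(P),\qquad0<s<1.\tag{4}$$

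**Definition 2.** Let $\mathcal C_\epsilon$ be the set of all $(n,P,K_w,K_v)$ with $P>0$ and $0<K_v\le\epsilon K_w$. Define
$$\rho(\epsilon)=\inf_{\mathcal C_\epsilon}R/C^{fb}.$$

The function $\rho$ is monotone, so it has a limit at zero. By (3), $\rho(\epsilon)\ge1/2$.

## IV. An Upper Bound on ρ(ε)

Fix $0<a<1$ and $b=\sqrt{1-a^2}$. For independent standard Gaussians $U_i$, define

$$\xi_1=0,\qquad W_i=aU_i+b\xi_i,\qquad\xi_{i+1}=a\xi_i-bU_i,\qquad1\le i\le n .$$

Then $W^n=\Theta U^n$, where $\Theta$ is the lower triangular Toeplitz matrix with generating function $(a-z)/(1-az)$. Its entries are $\Theta_{ii}=a$ and $\Theta_{ij}=-b^2a^{i-j-1}$ for $i>j$. Also $\xi_{n+1}=\zeta^TU^n$, where $\zeta_j=-ba^{n-j}$.

Each step is an orthogonal map, so $\xi_i^2+U_i^2=\xi_{i+1}^2+W_i^2$ and $\xi_i=a\xi_{i+1}+bW_i$. With $w_i=ba^{i-1}$, it follows that

$$\Theta^T\Theta+\zeta\zeta^T=I,\qquad\zeta^T\Theta^{-1}=-a^{-n}w^T.\tag{5}$$

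Let $c_n$ be the $n$-block ideal feedback capacity for the noise $W^n$ at power $P$, and put
$$c=\ln(1/a)+\tfrac12\ln(1+P).$$
Since $\|\Theta\|_F^2\le n$ and $\det\Theta=a^n$, the nonfeedback capacity is at most $c$. Hence $c_n\le c+\frac12\ln2$. The next lemma is the familiar rate of Butman's scheme [12], [4], with a proof for this noise.

**Lemma 2.** If $0<r<a$ and $P>P(a,r):=\frac{1-r^2}{r^2}\left(\frac{a-r}{1-ar}\right)^2$, then $\liminf_nc_n\ge\ln(1/r)$.

*Proof.* Let $F$ be the Toeplitz matrix with generating function $\beta z/(1-rz)$, where $\beta=-\frac{1-r^2}{r}\cdot\frac{a-r}{1-ar}$. Let $K_s=e_1e_1^T$. The total power is at most $nP(a,r)+1$, which is admissible for large $n$.

The generating function $\sum_k\alpha_kz^k$ of $A=\Theta+F$ vanishes at $r$ and has summable coefficients. For $\omega=(1,r,\dots,r^{n-1})^T$, therefore,
$$|(\omega^TA)_j|=r^{j-1}\Big|\sum_{k>n-j}\alpha_kr^k\Big|\le r^n\sum_k|\alpha_k| .$$
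Since $1=\omega^Te_1\le\|A^T\omega\|\,\|A^{-1}e_1\|$, we obtain $\phi(A,K_s)=\psi(A^{-1}e_1)\ge n\ln(1/r)-O(\ln n)$. ∎

We now append one channel use that measures the final state very accurately.

**Theorem 1.** For every $\epsilon>0$,
$$\rho(\epsilon)\le\frac{12}{17},\qquad\sup_{\mathcal C_\epsilon}\,(C^{fb}-R)=\tfrac12\ln2 .$$

*Proof.* Fix $a,r,P$ as in Lemma 2 with $\ln(1/r)>c$. For large $n$, the number $\delta=e^{-n(c_n-c)}$ is less than one. Consider the channel of block length $n+1$ with $W_{n+1}=\xi_{n+1}+\delta U_{n+1}$ and $K_v=\epsilon K_w$. Thus

$$L=\begin{bmatrix}\Theta&0\\ \zeta^T&\delta\end{bmatrix},\qquad\det L=a^n\delta,\qquad\|L\|_F^2\le n+1 .$$

Implied constants below may depend on $a,r,P,\epsilon$.

Use an optimal ideal feedback scheme on the first $n$ symbols, followed by an independent $X_{n+1}\sim N(0,P)$. This gives $(n+1)C^{fb}\ge nc_n+\ln(\sqrt P/\delta)$, so

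$$C^{fb}\ge2c_n-c-o(1).\tag{6}$$

Next take any admissible linear scheme, with output covariance $K_y$, and write

$$F=\begin{bmatrix}F_0&0\\ f^T&0\end{bmatrix},\qquad H=(L+F)^{-1}F .$$

By (2),

$$I(S^{n+1};Y^{n+1})=\tfrac12\ln\det K_y-\ln(a^n\delta)-\psi(\sqrt\epsilon H).\tag{7}$$

*Case 1: $\delta\|H\|>1/2$.* Then $\psi(\sqrt\epsilon H)\ge\ln(\sqrt\epsilon/(2\delta))$. Let $K_{y,n}$ be the covariance of $Y^n$. We have $\det K_y\le\det K_{y,n}\cdot\operatorname{Var}Y_{n+1}$, and the last factor is $O(n)$.

The quantity $\frac12\ln\det K_{y,n}-\ln a^n$ has the form $\phi(\Theta+F_0,K)$ with $\operatorname{tr}K+\|F_0\|_F^2\le(n+1)P$. By (4) it is at most $(n+1)c_n$. Hence (7) is at most $nc_n+O(\ln n)$.

*Case 2: $\delta\|H\|\le1/2$.* Put $G_0=\Theta^{-1}F_0$ and $x=\|G_0^T\zeta\|$. By (5),
$$x=a^{-n}\|F_0^Tw\|,\qquad\|G_0\|\le\|F_0\|+x .$$
The matrix $G=L^{-1}F$ satisfies $H=I-(I+G)^{-1}$, and hence $G=H(I+G)$. Let $(h^T,0)$ be the last row of $H$. Comparing last rows gives
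$$f^T-\zeta^TG_0=\delta\,h^T(I+G_0).$$
It follows that $x\le\|f\|+\frac12(1+\|F_0\|+x)$, so $x=O(\sqrt n)$.

Because $F_0$ is strictly lower triangular,
$$\langle\Theta,F_0\rangle=-b^2\sum_j\sum_{i>j}a^{i-j-1}(F_0)_{ij}=a^{-n}\zeta^TF_0^Tw ,$$
which is at most $x$ in absolute value. Thus $\langle L,F\rangle=O(\sqrt n)$, and
$$\operatorname{tr}K_y\le(n+1)(1+P)+O(\sqrt n).$$
By the arithmetic–geometric mean inequality, (7) is at most $nc+\ln(1/\delta)+O(\sqrt n)=nc_n+O(\sqrt n)$.

The two cases give $R\le c_n+o(1)$. Together with (6), this yields

$$C^{fb}-R\ge c_n-c-o(1),\qquad\frac{R}{C^{fb}}\le\frac1{2-c/c_n}+o(1).\tag{8}$$

It remains to choose the parameters. In both choices, $P$ exceeds $P(a,r)$ by a factor tending to one.

- Take $r=a/2$ and $a\to0$. Then $P\to1$ and $\ln(1/r)-c\to\frac12\ln2$. By (8), the supremum is at least $\frac12\ln2$. By (3), it is no larger.
- Take $a=e^{-u}$, $r=a^3$ and $u\to0$. Then $P\sim\frac32u$, $c\sim\frac74u$ and $\ln(1/r)=3u$. By (8), $\rho(\epsilon)\le1/(2-\frac7{12})=\frac{12}{17}$. ∎

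**Remark 1.** Theorem 2 of [1] asserts that $R$ is at least the ideal feedback capacity for the noise $W^n+V^n$. For $K_v=\epsilon K_w$, that capacity is $C_n^{fb}(P/(1+\epsilon))\ge C^{fb}/(1+\epsilon)$. The channels above contradict the assertion whenever $\epsilon<5/12$. The argument in [1] treats $Y^n+V^n$ as a degraded version of $Y^n$, which it is not, because $X^n$ depends on $V^n$.

## V. A Lower Bound on ρ(ε)

The rate lost to feedback noise is at most $\psi(\sqrt\epsilon(L+F)^{-1}F)$, and the inverse of a triangular matrix can be exponentially large. We therefore run the system forward in time and remove a direction whenever it has been amplified too much.

This stopping rule is in the spirit of Cuculescu's construction for operator martingales [13]. The factorization in part (iii) below is a finite-dimensional form of Arveson's interpolation theorem [14], and we include its short proof. The use of time-varying gains to obtain a stable controller goes back to [15].

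**Lemma 3.** Let $A,N$ be $n\times n$ lower triangular matrices, with $A$ invertible and $\|N\|\le1$. Let $t\ge e$ and $\gamma\ge0$. There exist an integer $m\le2\mathcal D(A)/\ln t$, $n\times m$ matrices $Q,T,J$, and lower triangular matrices $H_1,H_2$ such that:

(i) $J^TJ=I$, $\|T\|\le1/t$, $\gamma\|Q\|\le1$, and $\Gamma=J^TNQ$ is lower triangular with unit diagonal;

(ii) $(AQ-T)\Omega J^T$ is strictly lower triangular for every lower triangular $m\times m$ matrix $\Omega$;

(iii) $\|H_1\|\le t$, $\|H_2\|\le\gamma$, and $Nq=H_1Aq+H_2q$ for all $q\in\ker J^TN$.

*Proof.* Let $\Pi_i$ be the projection onto the first $i$ coordinates. Consider the quadratic forms
$$\mathcal P_i(q)=t^2\|\Pi_iAq\|^2+\gamma^2\|\Pi_iq\|^2,\qquad\mathcal N_i(q)=\|\Pi_iNq\|^2,$$
and use the same symbols for their bilinear forms. Both depend only on $\Pi_iq$, and $\mathcal P_i$ is positive definite on the range of $\Pi_i$.

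Start with $\mathcal E=\mathbb R^n$ and go through the stages $i=1,\dots,n$. At stage $i$, repeat the following step as long as $\mathcal N_i>\mathcal P_i$ somewhere on $\mathcal E$. Choose $q_k$ maximizing $\mathcal N_i/\mathcal P_i$ over the nonzero vectors of $\mathcal E\cap\operatorname{ran}\Pi_i$, scaled so that $\mathcal N_i(q_k)=1$. Set
$$i_k=i,\qquad J_k=\Pi_iNq_k,\qquad T_k=\Pi_iAq_k,$$
and replace $\mathcal E$ by $\{q\in\mathcal E:J_k^TNq=0\}$.

At stage $i$, the constraints defining $\mathcal E$ involve only the first $i$ coordinates, so $\Pi_i\mathcal E\subset\mathcal E$. Each step lowers $\dim\mathcal E$ by one. Let $m$ be the total number of steps, and let $Q,T,J$ have columns $q_k,T_k,J_k$. At the end, $\mathcal E=\ker J^TN$.

*Properties (i) and (ii).* Since $q_k$ is a maximizer, there is $\lambda_k>1$ such that
$$J_k^TNq=\mathcal N_{i_k}(q_k,q)=\lambda_k\mathcal P_{i_k}(q_k,q)$$
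for all $q$ in the space from which $q_k$ was chosen, and hence for all $q$ in $\mathcal E$ at that step. For $l>k$ this gives
$$J_k^TJ_l=J_k^TNq_l=0,\qquad t^2T_k^TT_l+\gamma^2q_k^Tq_l=\mathcal P_{i_k}(q_k,q_l)=0 .$$
For $l=k$, the two expressions equal $1$ and $1/\lambda_k$. Thus $t^2T^TT+\gamma^2Q^TQ\le I$, and (i) follows.

Column $k$ of $AQ-T$ is supported on indices larger than $i_k$. For $l\le k$, the vector $J_l$ is supported on indices at most $i_k$. This proves (ii).

*The number of steps.* By (ii), the matrix $A_0=A-(AQ-T)\Gamma^{-1}J^TN$ has the same determinant as $A$. Let the columns of $O$ be an orthonormal basis of $\mathcal E$. Then $A_0[Q\ \ O]=[T\ \ AO]$. Moreover,
$$\begin{bmatrix}J^TN\\ O^T\end{bmatrix}[Q\ \ O]=\begin{bmatrix}\Gamma&0\\ O^TQ&I\end{bmatrix}$$
has determinant one, and the left factor has rows of norm at most one. Hadamard's inequality gives $|\det[Q\ \ O]|\ge1$. Using it again, together with $x\le e^{(x^2-1)/2}$,
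$$|\det A|\le|\det[T\ \ AO]|\le t^{-m}\exp\Big(\tfrac12\big(\|A\|_F^2-n+m\big)\Big).$$
Hence $m(\ln t-\frac12)\le\mathcal D(A)$, which gives the bound on $m$.

*Property (iii).* On the final space $\mathcal E$, every form $\mathcal P_i-\mathcal N_i$ is nonnegative. Write it as $\|\Xi_iq\|^2$, with $\Xi_0=0$. For $q\in\mathcal E$,
$$\|\Xi_{i-1}q\|^2+t^2(Aq)_i^2+\gamma^2q_i^2=\|\Xi_iq\|^2+(Nq)_i^2 .$$
So there is a linear contraction $\mathcal T_i$ that maps $(\Xi_{i-1}q,\,t(Aq)_i,\,\gamma q_i)$ to $(\Xi_iq,\,(Nq)_i)$ for all $q\in\mathcal E$.

For arbitrary $u,v\in\mathbb R^n$, define $(z_i,x_i)=\mathcal T_i(z_{i-1},u_i,v_i)$, starting from $z_0=0$. Then $x=S_1u+S_2v$ with $S_1,S_2$ lower triangular, and $\|x\|^2\le\|u\|^2+\|v\|^2$. The inputs $u=tAq$ and $v=\gamma q$ produce $x=Nq$. Take $H_1=tS_1$ and $H_2=\gamma S_2$. ∎

The matrix $\Gamma^{-1}$ may be too large to use under a power constraint. A second application of Lemma 3 replaces it by a bounded approximate inverse.

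**Lemma 4.** Let $0<\gamma\le10^{-3}$ and $t=\exp\exp(3\gamma^{-3})$. Let $A,N$ be as in Lemma 3, with $\|A\|\le2$. There exist a strictly lower triangular $E$ and lower triangular $H_1,H_2,Z$ such that

$$N=(A+NE)H_1+H_2+Z,\tag{9}$$

$$\|H_1\|\le t,\qquad\|H_2\|\le\gamma,\qquad\|E\|_F^2\le\gamma\,\mathcal D(A),\qquad\psi(Z/\gamma)\le3\gamma\,\mathcal D(A).$$

*Proof.* Reflection in the antidiagonal preserves triangularity and singular values, and it reverses products. It therefore suffices to prove the statement with (9) replaced by $N=H_1(A+EN)+H_2+Z$.

Apply Lemma 3. If $m=0$, take $E=Z=0$. Otherwise, $\|\Gamma\|\le1/\gamma$ and $\det\Gamma=1$ give $\mathcal D(\Gamma)\le m/(2\gamma^2)$. Put $\tau=\exp(\gamma^{-3})$, and apply Lemma 3 to the pair $(\Gamma,I)$ with parameters $(\tau,0)$. Part (iii) provides a lower triangular $\Omega$ with
$$\|\Omega\|\le\tau,\qquad\operatorname{rank}(I-\Gamma\Omega)=\operatorname{rank}(I-\Omega\Gamma)\le\gamma m .$$

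Define
$$E=-(AQ-T)\Omega J^T,\qquad Z=N-H_2-H_1(A+EN),\qquad\Lambda=4\tau/\gamma .$$
The matrix $E$ is strictly lower triangular, has rank at most $m$, and satisfies $\|E\|\le3\tau/\gamma$. It follows that $\|Z\|\le t\Lambda$. Also $Z$ vanishes on $\ker J^TN$, so its rank is at most $m$.

Now let $q$ satisfy $(I-\Gamma\Omega)J^TNq=0$. Such vectors form a subspace of codimension at most $\gamma m$. Put $p=\Omega J^TNq$ and $v=q-Qp$. Then $J^TNv=0$ and $(A+EN)q=Av+Tp$. Lemma 3(iii), applied to $v$, gives
$$Zq=(N-H_2)Qp-H_1Tp,\qquad\|Zq\|\le(2/\gamma+1)\tau\|q\|\le\Lambda\|q\| .$$
So at most $\gamma m$ singular values of $Z$ exceed $\Lambda$. Consequently,
$$\psi(Z/\gamma)\le m\ln(2\Lambda/\gamma)+\gamma m\ln t\le m\Lambda^2+2\gamma\,\mathcal D(A),\qquad\|E\|_F^2\le m\Lambda^2 .$$
Finally, $\ln t=\tau^3\ge2\Lambda^2/\gamma$, so $m\Lambda^2\le\gamma\,\mathcal D(A)$. ∎

Identity (9) lets us compare the loss of the modified scheme with that of any other feedback matrix of moderate power. Three choices of this comparison matrix give the three parts of the next theorem.

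**Theorem 2.** Let $0<s\le1/10$ and $\epsilon\le\exp(-\exp(4s^{-9}))$. Every channel in $\mathcal C_\epsilon$ satisfies the following.

(i) $R\ge2(C^{fb}-C^{open})-11s\,C^{open}$. Consequently $\rho(\epsilon)\ge\frac23-4s$.

(ii) $R\ge C^{fb}-C_n^{open}(sP)-8s\,C^{open}$.

(iii) If $\operatorname{tr}K_w\le\kappa nP$ and $L_{ii}^2\ge P/\kappa$ for all $i$, where $0<\kappa\le1/s$, then $R\ge C^{fb}-8s\kappa^2$.

*Proof.* Write $C=C^{open}$, $\gamma=s^3$ and $\nu=sP/(2C)$. With $t$ as in Lemma 4, the hypothesis implies $\epsilon\le\gamma^4/(2t^2)$.

*Step 1: normalization.* Let $\mu$ be the water-filling level for power $sP$, and let $\lambda_j$ be the eigenvalues of $K_w$. Then
$$snP=\sum_j(\mu-\lambda_j)^+\le\mu\sum_j\big(\ln(\mu/\lambda_j)\big)^+\le2\mu nC .$$
Hence $\nu\le\mu$, and $\operatorname{tr}(\nu I-K_w)^+\le snP$.

Let $(F,K_s)$ be optimal for ideal feedback at power $(1-s)P$. Put
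$$K_*=K_w+FF^T+K_s+(\nu I-K_w)^+=\Psi\Psi^T,$$
with $\Psi$ the lower triangular Cholesky factor. Then $K_*\ge\nu I$ and $\operatorname{tr}(K_*-K_w)\le nP$. The latter gives $\ln\det\Psi-\ln\det L\le nC$. Define
$$A=\Psi^{-1}(L+F),\qquad A_-=\Psi^{-1}(L-F),\qquad N=\sqrt\nu\,\Psi^{-1},\qquad\Sigma=\Psi^{-1}K_s\Psi^{-T}.$$
We have $\|N\|\le1$ and $\frac12(AA^T+A_-A_-^T)+\Sigma\le I$. Therefore $\|A\|\le2$ and
$$\mathcal D(A)+\mathcal D(A_-)+\operatorname{tr}\Sigma\le2nC .$$
This is the sign-reversal argument behind the factor-of-two bound [2]. By (4) and (1), $(1-s)nC^{fb}\le\mathcal D(A)+\frac12\operatorname{tr}\Sigma$. Thus

$$\mathcal D(A)\le2nC,\qquad\mathcal D(A_-)\le2nC-(1-s)nC^{fb}.\tag{10}$$

*Step 2: the modified scheme.* Apply Lemma 4 to $(A,N)$, and set
$$F'=F+\sqrt\nu E,\qquad K_s'=K_s+(\nu/s)EE^T .$$
Since $\nu\|E\|_F^2\le s^4nP$, its total power with noisy feedback is at most
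$$(1+\epsilon)(1-s+2s^2+s^3+s^4)\,nP\le nP .$$
Lemma 1(i) gives $\phi(L+F',K_s')\ge(1-s)\phi(L+F,K_s)$. Put $A'=A+NE=\Psi^{-1}(L+F')$ and $G=\Psi^{-1}F'$. By (2) and (4),

$$nR\ge(1-s)^2nC^{fb}-\ell,\qquad\ell=\psi(\sqrt\epsilon\,A'^{-1}G).\tag{11}$$

*Step 3: comparison.* Let $F_1$ be strictly lower triangular and let $K_1\ge0$, subject to

$$\|F_1\|_F^2\le nP/s,\qquad(L+F_1)(L+F_1)^T+K_1\ge sK_* .\tag{12}$$

Put $\Phi=\frac1n\phi(L+F_1,K_1)$, $A_1=\Psi^{-1}(L+F_1)$ and $\Delta=(F'-F_1)/\sqrt\nu$. Since $nP/\nu=2nC/s$, both $\|\Delta\|_F$ and $\|G\|_F$ are at most $2\sqrt{nC}/s$.

We have $A_1=A'-N\Delta$. Substituting (9) gives
$$\tilde A:=A_1+(H_2+Z)\Delta=A'(I-H_1\Delta),$$
so that $A'^{-1}=(I-H_1\Delta)\tilde A^{-1}$. Then

$$\begin{aligned}
(1-s)\ell&\overset{(a)}{\le}\psi(\gamma\Delta)+(1-s)\,\phi(\tilde A,\gamma^2GG^T)\\
&\overset{(b)}{\le}\psi(\gamma\Delta)+\phi\big(A_1,\ \gamma^2GG^T+\tfrac2sH_2\Delta\Delta^TH_2^T+\tfrac2sZ\Delta\Delta^TZ^T\big)\\
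&\overset{(c)}{\le}n\Phi+\psi(\gamma\Delta)+\psi\big(\tfrac{\gamma}{\sqrt s}G\big)+\psi\big(\tfrac{\sqrt2}{s}H_2\Delta\big)+\psi\big(\tfrac{\sqrt2}{s}Z\Delta\big)\\
&\overset{(d)}{\le}n\Phi+(2s^4+2s^3+4s^2+6s^3+4s^2)\,nC\ \le\ n\Phi+snC .
\end{aligned}$$

The steps are justified as follows.

- Step (a) is Lemma 1(ii) for $H=(\sqrt\epsilon/\gamma)(I-H_1\Delta)$, which satisfies $H^TH\le I+\gamma^2\Delta^T\Delta$.
- Step (b) is Lemma 1(i), since $(H_2+Z)\Delta$ is strictly lower triangular.
- In step (c), we add $\Psi^{-1}K_1\Psi^{-T}$ to the second argument of $\phi$ and apply Lemma 1(iii) three times, using (12).
- Step (d) uses (1), the bound $\psi(\frac{\sqrt2}{s}Z\Delta)\le\psi(Z/\gamma)+\psi(\frac{\sqrt2\gamma}{s}\Delta)$, and $\psi(Z/\gamma)\le6\gamma nC$.

Inserting this in (11) and using $C^{fb}\le2C$, we obtain

$$R\ge C^{fb}-\frac{\Phi}{1-s}-6sC .\tag{13}$$

*Step 4: three choices.* For (i), take $F_1=-F$ and $K_1=\Psi(sI-A_-A_-^T)^+\Psi^T$. Each eigenvalue $x<s$ of $A_-A_-^T$ contributes $\frac12(x-1-\ln x)\ge\frac12$ to $\mathcal D(A_-)$. Hence $\operatorname{tr}(sI-A_-A_-^T)^+\le2s\mathcal D(A_-)$, and (1) gives $n\Phi\le(1+s)\mathcal D(A_-)$. By (10) and $C\le C^{fb}\le2C$,
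$$\frac{\Phi}{1-s}\le2C-C^{fb}+5sC .$$
With (13), this proves the first claim. Adding $2R\ge2C$ gives $3R\ge(2-11s)C^{fb}$, which proves the second.

For (ii), take $F_1=0$ and $K_1=s(K_*-K_w)$. Then $\Phi\le C_n^{open}(sP)\le C$, and (13) gives the claim.

For (iii), the hypotheses force $\kappa\ge1$. Take $F_1=\operatorname{diag}(L)-L$ and $K_1=sK_*$. Then
$$\Phi\le\frac{s\kappa}{2nP}\operatorname{tr}K_*\le s\kappa^2,\qquad C\le\tfrac12\ln(\kappa^2+\kappa)\le\kappa^2 ,$$
and (13) again gives the claim. ∎

## VI. Nonlinear Coding and Discussion

The loss in Theorem 1 is caused by linearity. To show this, we use dithered scalar quantization, as in coding for causally known interference [16].

**Theorem 3.** For every $\epsilon>0$,
$$\sup_{\mathcal C_\epsilon}\,(C^{noisy}-R)=\tfrac12\ln2 .$$

*Proof.* The upper bound is (3). Since the classes $\mathcal C_\epsilon$ are nested, it suffices to approach $\frac12\ln2$ as $\epsilon\to0$. Let $\epsilon<1/4$, $p=\epsilon^{1/4}$ and $\lambda=p\sqrt P$.

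Take a channel in $\mathcal C_\epsilon$ and an optimal ideal feedback scheme $(B,K_s)$ at power $(1-2\sqrt\epsilon)P$. Let $M=(S^n,D^n)$, with independent dithers $D_i$ uniform on $[0,\lambda)$. The encoder sends the point of $D_i+\lambda\mathbb Z$ nearest to $S_i+(B(W^n+V^n))_i$.

The rounding errors have mean zero and variance $\lambda^2/12$, and they are independent of $(S^n,W^n,V^n)$. So the power constraint holds, and
$$h(Y^n)\ge h\big(S^n+(I+B)W^n\big)\ge h(W^n)+(1-2\sqrt\epsilon)\,nC^{fb}.$$
Given $M$, the input is discrete. Therefore
$$h(Y^n|M)=h(W^n)-I(X^n;W^n|M)+I(X^n;Y^n|M)\le h(W^n)+H(X^n|W^n,M).$$

Let $X_i^0$ be the point that would be sent if $V^n=0$. It is a function of $(W^n,M)$, and $k_i=(X_i-X_i^0)/\lambda$ is an integer. Averaging over the dither gives $\lambda\,\mathbb E|k_i|=\mathbb E|(BV^n)_i|$, whence $\frac1n\sum_i\mathbb E|k_i|\le p$. Comparison with the distribution proportional to $p^{|k|}$ gives $H(k_i)\le\ln\frac{1+p}{1-p}+\mathbb E|k_i|\ln\frac1p$. We conclude that

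$$C^{noisy}\ge(1-2\sqrt\epsilon)\,C^{fb}-\ln\frac{1+p}{1-p}-p\ln\frac1p .\tag{14}$$

On the channels in the proof of Theorem 1, $C^{fb}\le c+\ln2$, a bound independent of $n$ and $\epsilon$. Fix $a,r,P$ with $\ln(1/r)-c$ close to $\frac12\ln2$. Choose $\epsilon$ small and then $n$ large. Now (8) and (14) give the claim. ∎

The proof of Theorem 1 shows where the linear loss arises. A linear encoder gains from feedback only through the combination $w^TF_0$. The same combination carries feedback noise, exponentially amplified, into the last measurement. The encoder must give up either the feedback gain or that measurement. A quantizing encoder keeps both, because the receiver needs only a small additional rate to identify its inputs exactly.

Parts (ii) and (iii) of Theorem 2 show what any such example must contain. A substantial rate must be available at negligible power. In addition, the noise variance must be large, or some innovation variance $L_{ii}^2$ must be small, relative to $P$.

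For stationary noise, $L_{ii}^2$ is at least the one-step prediction error variance. Fix $\kappa$, and consider stationary noises with variance at most $\kappa P$ and prediction error variance at least $P/\kappa$. Part (iii) shows that $C^{fb}-R\to0$ as $\epsilon\to0$, uniformly over these noises and all block lengths. No smoothness of the spectrum is needed.

## VII. Conclusion

Over all $n$-block Gaussian channels with $K_v\le\epsilon K_w$, the fraction of the ideal feedback capacity guaranteed by linear coding tends to a limit in $[2/3,\,12/17]$ as $\epsilon\to0$. The worst-case gap between linear and nonlinear coding is exactly half a bit for every $\epsilon>0$. We have not determined the exact limit, a realistic speed of convergence, or the worst case over unrestricted stationary spectra.
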